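# CONVERGENCE OF GRADIENT-LIKE SYSTEMS UNDER AN ANGLE CONDITION IN THE MEAN

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We consider gradient-like systems whose Lyapunov function $F$ satisfies the Kurdyka-Lojasiewicz inequality at a cluster point of the trajectory $u$. Phuong and Nhan proved that $u$ has finite length under a weak angle condition. We remove their additional hypothesis on the Kurdyka-Lojasiewicz inequality and find the optimal condition on the size of their error term. We then show that, when $\nabla F$ is Hölder continuous, it is enough to control time averages of the gradient. For instance, let $F$ be of class $C^3$ and let $F(u)$ decrease at a rate at least $\alpha\|u'\|^2$. Then $u$ has finite length if $\|\int_s^t\nabla F(u)\|\le C\int_s^t\|u'\|+C(1+s)^{-\tau}$ for all $s\le t$, with $\tau>1/2$. This fails for $\tau=1/2$, even when $F$ is $C^\infty$. We also find the critical exponent for each order of smoothness $k\in(1,3]$ and each Lojasiewicz exponent below $1/k$.

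Keywords: Gradient-like systems, angle condition, Kurdyka-Lojasiewicz inequality, nonlinear damping.

## 1. Introduction

This paper concerns the convergence, as $t\to\infty$, of solutions of

$$u'(t)=G(u(t)),\qquad t\ge0,\quad u(t)\in\Omega\subset\mathbb R^n, \tag{1}$$

when the system has a Lyapunov function $F$. For the gradient flow $G=-\nabla F$, a bounded solution has finite length if $F$ satisfies the inequality of Lojasiewicz [14] or its extension by Kurdyka [12]. Smoothness alone does not give convergence [17].

The finite length property persists when $G$ and $-\nabla F$ make a uniformly acute angle. See Absil et al. [1], Lageman [13], Chill et al. [6], and Merlet and Nguyen [15]. Bárta et al. [2,3] merged the angle condition and the gradient inequality into one differential inequality, to be checked for a suitable energy. Huang [10] allowed an integrable error $M'(t)$ in the angle condition. Under Huang's condition, Phuong and Nhan [18] obtained the convergence result recalled below as Theorem 1. The earlier results on forced gradient systems [7,11] correspond to $M(t)=O(t^{-1-\varepsilon})$. In discrete time, Tadić [20] and Qiu et al. [19] average the noise over time windows, but the decrease of $F$ still controls the norm of the gradient, up to an error.

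Our aim is to move that norm outside the time integral. The gradient may then be much larger than the dissipation suggests, provided that it oscillates. The model case is

$$\frac{d}{dt}F(u)\le-\alpha\|u'\|^2,\qquad \Big\|\int_s^t\nabla F(u)\Big\|\le C\int_s^t\|u'\|+C(1+s)^{-\tau}\quad(0\le s\le t). \tag{2}$$

For bounded curves and $F$ of class $C^3$, we prove the following.

- Condition (2) forces convergence for all Kurdyka-Lojasiewicz functions if and only if $\tau>1/2$.
- It forces convergence for all functions with a given Lojasiewicz exponent $\theta<1/3$ if and only if $\tau>(1-3\theta)/2$. If $\theta\ge1/3$, every $\tau>0$ suffices.

These thresholds are the same for $C^\infty$ functions and larger for Hölder classes below $C^3$. Thus smoothness helps up to the third derivative and no further.

The general statement is Theorem 4, which contains the theorem of [18]. It also applies to

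$$u''+\|u'\|^d u'+\nabla F(u)=g(t),\qquad 0\le d<1. \tag{3}$$

The published results on (3) that we know, by Chergui [5] and in [3,4,6], require $(1+d)(1-\theta)<1$ for a potential with Lojasiewicz exponent $\theta$. For $C^3$ potentials and suitably decaying $g$, we replace this by $(1+d)(1-\theta)<4/3$. When $d\le1/3$, any Kurdyka-Lojasiewicz inequality is enough.

The proof tests the gradient against a Lipschitz vector field. Haraux and Jendoubi [9] introduced such a multiplier in this context, using $\nabla F$ itself. We use instead a regularized form of the saddle-free Newton direction of [8], at the scale familiar from cubic regularization [16]. The dyadic summation is in the spirit of [11].

Section 2 gives the definitions and the known result. Section 3 contains the convergence theorem, its consequences, the convergence rates and the counterexamples.

## 2. Some notations and hypotheses

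Throughout, $\Omega\subset\mathbb R^n$ is open, $F\in C^1(\Omega)$, and $u:\mathbb R^+\to\Omega$ is locally absolutely continuous. The curve $u$ may be a solution of (1), but this is not required. We write $\omega[u]$ for the set of its cluster points in $\Omega$ as $t\to\infty$. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 1.** *Let $\Im$ be the set of continuous non-decreasing functions $\Theta:\mathbb R^+\to\mathbb R^+$ that vanish exactly at $0$ and satisfy $\int_0^1dx/\Theta(x)<\infty$. The function $F$ satisfies a Kurdyka-Lojasiewicz inequality at $a$ if, for some $\Theta\in\Im$ and some ball $B(a,\sigma)\subset\Omega$,*

$$\Theta(|F(x)-F(a)|)\le\|\nabla F(x)\|,\qquad x\in B(a,\sigma). \tag{4}$$

*When $\Theta(x)=cx^{1-\theta}$ with $0<\theta<1$, we call (4) a Lojasiewicz inequality with exponent $\theta$.*

By monotonicity, every $\Theta\in\Im$ satisfies

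$$\sum_{j\ge0}\frac{2^{-j}}{\Theta(2^{-j})}<\infty,\qquad\text{and}\qquad\Theta(x)\ge x\ \text{ for small }x. \tag{5}$$

**Definition 2.** *For $1<k\le2$, we write $F\in\mathcal C^k$ if $\nabla F$ is locally Hölder continuous with exponent $k-1$. For $2<k\le3$, we write $F\in\mathcal C^k$ if $F$ has a Hessian that is locally Hölder continuous with exponent $k-2$.*

In particular, $C^3$ functions belong to $\mathcal C^3$.

**Definition 3** ([10,18]). *The curve $u$ satisfies the weak angle condition if*

$$\langle u',-\nabla F(u)\rangle\ge\alpha\|u'\|\|\nabla F(u)\|+M',\qquad \beta\|\nabla F(u)\|\ge\|u'\|+N', \tag{6}$$

*where $\alpha,\beta>0$, and $M,N$ are non-increasing $C^1$ functions that tend to $0$ at infinity.*

**Theorem 1** (Phuong and Nhan [18, Theorem 5]). *Let $u$ be a bounded solution of (1), where $G$ is continuous and $F$ is a strict Lyapunov function. Suppose that (6) holds and that (4) holds at some $a\in\omega[u]$. Suppose also that, for some function $\Psi\ge0$,*

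$$\Theta(x+y)\le C[\Theta(x)+\Psi(y)]\quad(x,y\ge0),\qquad\int_0^\infty\Psi(M(t))\,dt<\infty. \tag{7}$$

*Then $u'\in L^1(\mathbb R^+)$ and $u(t)\to a$.*

We shall work under the following hypothesis.

**Definition 4.** *Let $0<\kappa\le1$. The curve $u$ satisfies the mean angle condition with exponent $\kappa$ if, almost everywhere,*

$$\langle u',-\nabla F(u)\rangle\ge\alpha D\,(\|u'\|+bD^\kappa)+M', \tag{8a}$$

$$\beta\,bD^\kappa\ge\|u'\|+N', \tag{8b}$$

$$\|b\,\nabla F(u)+P'\|\le bD. \tag{8c}$$

*Here $\alpha,\beta>0$, and $D\ge0$ and $b\in[0,1]$ are measurable functions of $t$. The functions $M,N:\mathbb R^+\to\mathbb R$ and $P:\mathbb R^+\to\mathbb R^n$ are locally absolutely continuous, $N$ is non-increasing, and $M(t),N(t)\to0$ as $t\to\infty$.*

The weak angle condition is a special case with $\kappa=1$ and $P=0$. Indeed, take $D=\|\nabla F(u)\|$ and $b=\min\{1,\|u'\|/(\beta D)\}$, with $b=0$ where $D=0$. Then (8b) and (8c) hold. Since $bD\le\|u'\|/\beta$, condition (8a) holds with $\alpha\beta/(1+\beta)$ in place of $\alpha$.

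When $P\neq0$, the function $D$ may be much smaller than $\|\nabla F(u)\|$. We shall bound the size of $P$ and assume nothing about its variation. The function $M$ need not be monotone.

We set $H=F(u)+M$, so that (8a) reads

$$-H'\ge\alpha D\|u'\|+\alpha bD^{1+\kappa}. \tag{9}$$

## 3. The main results

In the next two lemmas, (4) holds at $a$ and $F(a)=0$. We put $\sigma_0=\sigma/4$ and $B_0=\overline{B}(a,\sigma_0)$.

**Lemma 2.** *Let $F\in\mathcal C^k$ with $1<k\le3$. There are constants $L\ge1$ and $c_0,h_*\in(0,1)$ with the following property. Suppose that $0<h\le h_*$, $r>0$ and*

$$r^k\le c_0h,\qquad r^{k-1}\le c_0\Theta(h/8). \tag{10}$$

*Then there is an $L$-Lipschitz map $X:B_0\to\mathbb R^n$ such that $\|X\|\le r$ and $\langle X,\nabla F\rangle\ge-Lr^k$ on $B_0$, and*

$$\langle X(x),\nabla F(x)\rangle\ge r^k\qquad\text{whenever }x\in B_0\text{ and }F(x)\ge h/4.$$

**Proof.**

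For $r\le\sigma_0$, let $F_r$ be the convolution of $F$ with a fixed smooth even mollifier, rescaled to the ball of radius $r$. Let $A(x)$ be the Hessian of $F_r$. The standard estimates for mollifiers give $K\ge1$, independent of $r$, such that on $\overline B(a,2\sigma_0)$

$$\|\nabla F_r-\nabla F\|\le Kr^{k-1},\qquad\|A(x)-A(y)\|_{HS}\le Kr^{k-3}\|x-y\|. \tag{11}$$

Here $\|\cdot\|_{HS}$ is the Hilbert-Schmidt norm. When $k>2$, the first estimate uses that the mollifier is even. Put $L=K+1$, and take $h_*$ so small that $Lh_*^{1/k}\le\sigma_0$. Then $Lr\le\sigma_0$. Define

$$S=(A^2+r^{2k-4}\,\mathrm{Id})^{1/2},\qquad Y=S^{-1}\nabla F_r,\qquad X=\frac{rY}{\max\{\|Y\|,Lr\}}.$$

Clearly $\|X\|\le r$.

We first bound the Lipschitz constant. Let $A_1,A_2$ be symmetric matrices with orthonormal eigenbases $(e_i)$, $(e'_j)$ and eigenvalues $(\lambda_i)$, $(\lambda'_j)$. For any real function $\varphi$,

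$$\|\varphi(A_1)-\varphi(A_2)\|_{HS}^2=\sum_{i,j}(\varphi(\lambda_i)-\varphi(\lambda_j'))^2\langle e_i,e_j'\rangle^2.$$

The function $\lambda\mapsto(\lambda^2+r^{2k-4})^{1/2}$ is $1$-Lipschitz, so $S$ is $Kr^{k-3}$-Lipschitz. Differentiating $SY=\nabla F_r$ along a unit vector $e$ gives

$$\partial_eY=S^{-1}Ae-S^{-1}(\partial_eS)Y.$$

In operator norm, $\|S^{-1}A\|\le1$ and $\|S^{-1}\|\le r^{2-k}$. Hence $\|\partial_eY\|\le1+K\|Y\|/r$. The local Lipschitz constant of $X$ is therefore at most

$$\frac{r+K\|Y\|}{\max\{\|Y\|,Lr\}}\le L.$$

Since $B_0$ is convex, $X$ is $L$-Lipschitz.

Next, (11) gives

$$\langle X,\nabla F\rangle\ge\frac{r\langle SY,Y\rangle}{\max\{\|Y\|,Lr\}}-Kr^k. \tag{12}$$

The right hand side is always at least $-Lr^k$. Where $\|Y\|\ge Lr$, it is at least $r^{k-1}\|Y\|-Kr^k\ge r^k$.

Suppose now that $F(x)\ge h/4$ and $\langle X(x),\nabla F(x)\rangle<r^k$ at some $x\in B_0$. At this point $\|Y\|<Lr$, and (12) gives $\langle SY,Y\rangle<L^2r^k$. Let $U=\operatorname{sgn}A$, with $\operatorname{sgn}0=1$, and let $z=-UY$. Then $\|z\|<Lr\le\sigma_0$. Working in an eigenbasis of $A$, we see that

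$$\|\nabla F_r(x)+Az\|=\|(S-|A|)Y\|\le Lr^{k-1},$$

$$|\langle\nabla F_r(x),z\rangle|\le\langle SY,Y\rangle,\qquad|\langle Az,z\rangle|\le\langle SY,Y\rangle.$$

The increments of $F$ and of $F_r$ between $x$ and $x+z$ differ by at most $Kr^{k-1}\|z\|$. Taylor's formula for $F_r$ and (11) thus yield

$$\|\nabla F(x+z)\|\le K_1r^{k-1},\qquad|F(x+z)-F(x)|\le K_1r^k,$$

where $K_1\ge1$ depends only on $K$. Take $c_0=1/(8K_1)$. By (10), $F(x+z)\ge h/8$ and $\|\nabla F(x+z)\|<\Theta(h/8)$. This contradicts (4). □

The second lemma bounds the distance travelled while $H$ is halved.

**Lemma 3.** *Let $u$ satisfy the mean angle condition, and let $h,\delta>0$. Let $J=[t_1,t_2]$ be an interval on which $u\in B_0$ and $h/2\le H\le h$. Suppose that $M\le h/4$ almost everywhere on $E=\{t\in J:D(t)\le\delta\}$, and that one of the following holds.*

*(i) $P=0$ and $\delta<\Theta(h/4)$.*

*(ii) $F,h,r$ are as in Lemma 2, $\delta\le r^{k-1}/4$, and*

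$$\|P\|\le\frac{r^k\delta^{-\kappa}}{4\beta L}\max\{1,D/\delta\}\quad\text{almost everywhere on }J. \tag{13}$$

*Then, with $C$ depending only on $\alpha,\beta$ and, in case (ii), on $L$,*

$$\int_J\|u'\|+\delta^\kappa\int_Jb\le C\Big(\frac h\delta+N(t_1)-N(t_2)\Big). \tag{14}$$

**Proof.**

Put $\ell=h/\delta$, $\Delta=N(t_1)-N(t_2)$ and $E'=J\setminus E$. Since $D>\delta$ on $E'$, inequality (9) gives

$$\int_{E'}\|u'\|\le\int_{E'}\frac D\delta\|u'\|\le\frac\ell\alpha,\qquad \delta^\kappa\int_{E'}b\le\delta^{\kappa-1}\int_{E'}bD\le\frac\ell\alpha. \tag{15}$$

On $E$, condition (8b) gives $\|u'\|\le\beta\delta^\kappa b-N'$. It therefore suffices to prove that $\delta^\kappa\int_Eb\le C(\ell+\Delta)$. Note that $F(u)=H-M\ge h/4$ almost everywhere on $E$.

In case (i), conditions (4) and (8c) give $b\,\Theta(h/4)\le b\delta$ almost everywhere on $E$. So $b=0$ there, and we are done.

In case (ii), remove a null set from $E$ so that (13) holds at all its points. We may assume that $E$ has positive measure. Take $s<t$ in $E$, and put

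$$I=\int_{E\cap[s,t]}b,\qquad\Pi=r^k\delta^{-\kappa}.$$

With $X$ from Lemma 2, integration by parts gives

$$\int_s^tb\langle X(u),\nabla F(u)\rangle=\int_s^t\langle X(u),b\nabla F(u)+P'\rangle-\big[\langle X(u),P\rangle\big]_s^t+\int_s^t\langle(X\circ u)',P\rangle.$$

By Lemma 2 and (15), the left hand side is at least $r^kI-L\Pi\ell/\alpha$.

By (8c), (15) and $r\delta\le r^k/4$, the first term on the right is at most

$$r\delta I+r\delta^{1-\kappa}\frac\ell\alpha\le\frac{r^kI}4+\frac{\Pi\ell}{4\alpha}.$$

Since $r\delta\le r^k\le h$, we have $r\le\ell$. So the boundary term is at most $\Pi\ell/(2\beta L)$, by (13).

Finally, $\|(X\circ u)'\|\le L\|u'\|$. By (13) and (15), the last term is at most

$$\frac\Pi{4\beta}\Big(\beta\delta^\kappa I+\Delta+\frac\ell\alpha\Big)=\frac{r^kI}4+\frac\Pi{4\beta}\Big(\Delta+\frac\ell\alpha\Big).$$

Together these give $r^kI/2\le C\Pi(\ell+\Delta)$, that is, $\delta^\kappa I\le C(\ell+\Delta)$. Let $s\to\inf E$ and $t\to\sup E$ to conclude. □

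**Theorem 4 (Convergence result).** *Let $u$ satisfy the mean angle condition with exponent $\kappa$, and put $\gamma=\kappa/(1+\kappa)$. Let $F$ satisfy (4) at some $a\in\omega[u]$. Suppose that*

$$M\le\mu+C_0D^q\ \text{ a.e.},\qquad\int_1^\infty\Big(\frac{\mu(t)}t\Big)^\gamma dt<\infty, \tag{16}$$

*where $C_0\ge0$, $q>1$, and $\mu\ge0$ is non-increasing. Suppose also that one of the following holds.*

*(i) $P=0$.*

*(ii) $F\in\mathcal C^k$ with $1<k\le3$, and $\Theta(x)\ge cx^{1-\theta}$ near $0$ for some $\theta\in[0,1/k]$. With $m=\dfrac{k(1-\theta)}{k-1}$,*

$$\|P\|\le\rho+C_1D^p\ \text{ a.e.},\qquad\int_1^\infty\big(t^{m/\kappa-1}\rho(t)\big)^{\gamma/(m-\gamma)}\,\frac{dt}t<\infty, \tag{17}$$

*where $C_1\ge0$ and $\rho\ge0$ is non-increasing. If $C_1>0$, we require $m-\kappa<p\le1$, except that $p=m-\kappa\le1$ is also allowed when $\theta=0$.*

*Then $u'\in L^1(\mathbb R^+)$ and $u(t)\to a$. If $\int_0^\infty b=\infty$, then $\nabla F(a)=0$.*

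**Remark.** By (5), the choice $\theta=0$ is available for every Kurdyka-Lojasiewicz function. For $\rho(t)=(1+t)^{-\tau}$, the integral in (17) is finite exactly when $\tau>m/\kappa-1$.

**Proof.**

We may assume $F(a)=0$. The function $H$ is non-increasing, $M\to0$, and $a\in\omega[u]$. Hence $H$ decreases to $0$. If $H$ vanishes at some time, then from that time on $bD^{1+\kappa}=0$ by (9), and $\|u'\|\le-N'$ by (8b). The length is then finite. So we assume $H>0$.

In case (ii), we replace $\Theta(x)$ by $\min\{\Theta(x),x^{1-1/k}\}$. This preserves the hypotheses, because $\theta\le1/k$. Note also that $m\ge1>\gamma$.

*Step 1: choice of parameters.* For $t\ge1$, define

$$\nu(t)=\mu(t)\ \text{ in case (i)},\qquad\nu(t)=\mu(t)+\big(t^{-\gamma}\rho(t)\big)^{1/(m-\gamma)}\ \text{ in case (ii)}. \tag{18}$$

This function is non-increasing. Since $\gamma/\kappa=1-\gamma$, hypotheses (16) and (17) give $\int_1^\infty(\nu(t)/t)^\gamma dt<\infty$. In particular $\nu(t)\to0$. Put

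$$h_j=2^{-j},\qquad T_j=\inf\{t\ge1:\nu(t)\le h_j/8\}.$$

We have $T_j^{1-\gamma}\le1+\int_1^{T_j}t^{-\gamma}dt$, and $h_j<8\nu(t)$ for $1\le t<T_j$. Therefore

$$\sum_{j\ge0}h_j^\gamma T_j^{1-\gamma}\le C+\int_1^\infty t^{-\gamma}\sum_{h_j<8\nu(t)}h_j^\gamma\,dt\le C+C\int_1^\infty\Big(\frac{\nu(t)}t\Big)^\gamma dt<\infty. \tag{19}$$

In case (ii), define $r_j$ by $r_j^{k-1}=c_0\Theta(h_j/8)$. For large $j$, the pair $(h_j,r_j)$ satisfies the hypotheses of Lemma 2, and $r_j^k\ge ch_j^m$.

For a constant $\eta\in(0,1)$ to be fixed, set

$$\delta_j=\eta\min\Big\{\Theta(h_j/8),\ h_j^{1/q},\ (h_j/T_j)^{1-\gamma},\ r_j^{k/(p+\kappa)}\Big\},\qquad\ell_j=\frac{h_j}{\delta_j}. \tag{20}$$

The fourth entry is present only in case (ii) with $C_1>0$.

We claim that $\sum_j\ell_j<\infty$. The first three entries give convergent series, by (5), by $q>1$ and by (19). If $p+\kappa>m$, the fourth contributes at most $Ch_j^{1-m/(p+\kappa)}$, which is summable. If $\theta=0$ and $p+\kappa=m=k/(k-1)$, the fourth entry is $c_0$ times the first. This proves the claim.

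*Step 2: the hypotheses of Lemma 3 hold after time $T_j$.* Let $j$ be large and $t>T_j$. Where $D\le\delta_j$, we have

$$M\le h_j/8+C_0\eta^qh_j\le h_j/4$$

if $\eta$ is small. In case (i), we also have $\delta_j<\Theta(h_j/4)$.

In case (ii), we have $\delta_j\le r_j^{k-1}/4$ if $\eta\le c_0/4$. For $T_j<s\le t$, definition (18) gives $\rho(t)\le\rho(s)\le s^\gamma h_j^{m-\gamma}$. Letting $s\to T_j$ and using $\kappa(1-\gamma)=\gamma$, we obtain

$$\rho(t)\,\delta_j^\kappa\le T_j^\gamma h_j^{m-\gamma}\,\eta^\kappa(h_j/T_j)^\gamma=\eta^\kappa h_j^m\le C\eta^\kappa r_j^k.$$

If $C_1>0$, then $0<p\le1$, and so

$$D^p\delta_j^\kappa\le\delta_j^{p+\kappa}\max\{1,D/\delta_j\}\le\eta^{p+\kappa}r_j^k\max\{1,D/\delta_j\}.$$

Thus (13) holds for a small $\eta$ independent of $j$. We fix such an $\eta$.

*Step 3: summation.* Let $j$ be large, and let $J=[t_1,t_2]$ be an interval on which $u\in B_0$ and $h_j/2\le H\le h_j$. By Hölder's inequality and (9),

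$$\int_{J\cap[0,T_j]}bD^\kappa\le(h_j/\alpha)^\gamma\,T_j^{1-\gamma}\le C\ell_j.$$

We combine this with (8b) before time $T_j$, and use Lemma 3 after time $T_j$. This gives

$$\int_J\|u'\|\le C_*\big(\ell_j+N(t_1)-N(t_2)\big), \tag{21}$$

with $C_*$ independent of $j$ and $J$.

Choose a large $j_0$, and then $t_0$, such that

$$H(t_0)\le h_{j_0},\qquad\|u(t_0)-a\|<\frac{\sigma_0}2,\qquad C_*\Big(\sum_{j\ge j_0}\ell_j+N(t_0)\Big)<\frac{\sigma_0}2.$$

Summing (21) over $j$, we see that the length of $u$ on $[t_0,t]$ is less than $\sigma_0/2$ as long as $u([t_0,t])\subset B_0$. Hence $u$ never reaches the boundary of $B_0$ after time $t_0$, and its length is finite. Its limit must be $a$.

*Step 4: the limit is critical.* Suppose that $\int_0^\infty b=\infty$. Since $\int_0^\infty bD^{1+\kappa}<\infty$, the set $\{D\le1\}$ has infinite measure. So $P$ is bounded along some sequence $s_i\to\infty$. By (8c) and Hölder's inequality,

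$$\Big\|\int_0^{s_i}b\,\nabla F(u)\Big\|\le C+C\Big(\int_0^{s_i}b\Big)^\gamma.$$

Dividing by $\int_0^{s_i}b$ and letting $i\to\infty$ gives $\nabla F(a)=0$. □

We first compare this result with Theorem 1.

**Corollary 5.** *Let $u$ satisfy the weak angle condition (6), and let (4) hold at some $a\in\omega[u]$. Then $u'\in L^1(\mathbb R^+)$ and $u(t)\to a$, provided that*

$$\int_1^\infty\sqrt{M(t)/t}\;dt<\infty. \tag{22}$$

*Moreover, (7) implies (22).*

**Proof.**

The first assertion is Theorem 4(i) with $\kappa=1$ and $\mu=M$.

Assume (7). Taking $x=0$ gives $\Theta\le C\Psi$, so $\Theta(M)$ is integrable. It remains to integrate $\sqrt{M/t}$ over the set where it exceeds $\Theta(M)$. On the part of this set where $2^{-j-1}<M\le2^{-j}$, we have $t\le2^{-j}/\Theta(2^{-j-1})^2$. That part contributes at most $2^{1-j}/\Theta(2^{-j-1})$, which is summable by (5). □

For example, $M(t)=O(t^{-1}(\log t)^{-3})$ is allowed for every $\Theta$. For a Lojasiewicz inequality and $M(t)=(1+t)^{-\zeta}$, condition (7) requires $\zeta>1/(1-\theta)$.

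The next two corollaries use $P\neq0$.

**Corollary 6.** *Let $F\in\mathcal C^3$, let $u$ satisfy (2), and let $a\in\omega[u]$. Then $u$ has finite length and converges to $a$ in each of the following cases.*

*1) $F$ satisfies (4) at $a$, and $\tau>1/2$.*

*2) $F$ satisfies a Lojasiewicz inequality at $a$ with exponent $\theta$, and $\tau>\max\{0,(1-3\theta)/2\}$.*

**Proof.**

With $C$ as in (2), put $\rho(t)=C(1+t)^{-\tau}$ and $I_i(t)=\int_0^t\partial_iF(u)$. Following McShane's extension formula, define

$$\Lambda_i(t)=\inf_{s\ge0}\Big\{I_i(s)+\rho(s)+C\Big|\int_s^t\|u'\|\Big|\Big\},\qquad1\le i\le n.$$

Taking $s=t$ gives $\Lambda_i\le I_i+\rho$, and (2) gives $\Lambda_i\ge I_i-\rho$. Also, $\Lambda_i$ is locally absolutely continuous with $|\Lambda_i'|\le C\|u'\|$. Hence $P=(\Lambda_i-I_i)_i$ satisfies

$$\|P\|\le\sqrt n\,\rho,\qquad\|\nabla F(u)+P'\|\le\sqrt n\,C\|u'\|.$$

The mean angle condition holds with $\kappa=b=1$, $M=N=0$ and $D=\sqrt n\,C\|u'\|$. Apply Theorem 4(ii) with $k=3$ and $C_1=0$. Use the exponent $0$ in case 1 and $\min\{\theta,1/3\}$ in case 2. □

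**Corollary 7.** *Let $F\in\mathcal C^3(\mathbb R^n)$ and $0\le d<1$. Let $u\in W^{2,1}_{loc}$ be a bounded solution of (3). Suppose that $\mu_g(t)=\int_t^\infty\|g\|^{(2+d)/(1+d)}$ is finite for $t\geq 0$ and that*

$$\int_1^\infty(\mu_g(t)/t)^{1/(2+d)}dt<\infty.$$

*Let $a\in\omega[u]$. Then $u$ has finite length, $u(t)\to a$, $u'(t)\to0$ and $\nabla F(a)=0$ in each of the following cases.*

*1) $F$ satisfies (4) at $a$, and $d\le1/3$.*

*2) $F$ satisfies a Lojasiewicz inequality at $a$ with exponent $\theta$, and $(1+d)(1-\theta)<4/3$.*

**Proof.**

Take $\kappa=1/(1+d)$, $b=1$, $N=0$, and

$$P=u',\qquad D=\|u'\|^{1+d}+\|g\|,\qquad M=\tfrac12\|u'\|^2+C_2\mu_g.$$

Condition (8c) follows from (3), and (8b) follows from $\|u'\|\le D^\kappa$. For large $C_2$, Young's inequality gives

$$-H'\ge\tfrac12\big(\|u'\|^{2+d}+\|g\|^{1+\kappa}\big)\ge cD^{1+\kappa},$$

which implies (8a).

Since $F(u)$ is bounded, this also shows that $u'$ is bounded and belongs to $L^{2+d}$. By (3), $u''\in L^\infty+L^{1+\kappa}$. So $u'$ is uniformly continuous and tends to $0$, and hence $M\to0$.

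Finally, $M\le C_2\mu_g+D^{2\kappa}$ with $2\kappa>1$, and $\|P\|\le D^\kappa$. We apply Theorem 4(ii) with $k=3$, $\rho=0$ and $p=\kappa$. In case 1, we use the exponent $0$, and $p+\kappa\ge3/2=m$. In case 2, we use the exponent $\min\{\theta,1/3\}$, and $p+\kappa=2/(1+d)>m$. □

The hypothesis on $g$ holds if $\|g(t)\|\le C(1+t)^{-1-d-\varepsilon}$ for some $\varepsilon>0$. The same proof with $k=2$ gives Chergui's condition $(1+d)(1-\theta)<1$, so the gain comes from the third derivative.

**Theorem 8 (Convergence rates).** *In Theorem 4, suppose in addition that $N=0$, that $b\ge b_0>0$, and that the function (18) satisfies $\nu(t)=O(t^{-\zeta})$ with $\zeta>1/\kappa$. Suppose that $\Theta(x)\ge cx^{1-\theta}$ near $0$ with $\theta>0$; in case (ii), this is the exponent used there. Put*

$$\varepsilon=\min\Big\{\theta,\ 1-\frac1q,\ \gamma-\frac{1-\gamma}\zeta,\ 1-\frac m{p+\kappa}\Big\},$$

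*where the last entry is present only in case (ii) with $C_1>0$. Then*

$$\|u(t)-a\|\le\int_t^\infty\|u'\|=O\big(t^{-\varepsilon/(\kappa-(1+\kappa)\varepsilon)}\big).$$

**Proof.**

We keep the notation of the proof of Theorem 4. If $H$ vanishes at some time, then $u$ is eventually constant. So let $H>0$.

We have $T_j\le Ch_j^{-1/\zeta}$, and (20) gives $\ell_j\le Ch_j^\varepsilon$. Since $0<\varepsilon<\gamma$, the number $\varepsilon'=\kappa-(1+\kappa)\varepsilon$ is positive. By (14) and (20), the time after $t_0$ during which $h_j/2\le H\le h_j$ is at most

$$T_j+C\ell_j\delta_j^{-\kappa}\le C\ell_j^{1+\kappa}h_j^{-\kappa}\le Ch_j^{-\varepsilon'}.$$

If $t\ge t_0$ and $h_j/2<H(t)\le h_j$, summing these durations gives $t\le Ch_j^{-\varepsilon'}$. By (21),

$$\int_t^\infty\|u'\|\le C\sum_{i\ge j}\ell_i\le Ch_j^\varepsilon\le Ct^{-\varepsilon/\varepsilon'}.\qquad\square$$

We now show that the thresholds $p>m-\kappa$ and $\tau>m/\kappa-1$ cannot be improved when $0<\theta<1/k$.

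**Theorem 9 (Optimality of the exponents).** *In each case below, there are an open set $\Omega\subset\mathbb R^6$, a function $F$ on $\Omega$ and a bounded smooth curve $u$ such that $\omega[u]$ is a circle. The curve satisfies the mean angle condition with $b=1$ and $M=N=0$.*

*1) Let $1<k\le3$, $0<\theta<1/k$, $0<\kappa\le1$ and $m=k(1-\theta)/(k-1)$. Then $F\in\mathcal C^k$, and $F\in C^\infty$ if $k=3$. It satisfies a Lojasiewicz inequality with exponent $\theta$ at every point, and*

$$\|P\|\le CD^{m-\kappa}\le C(1+t)^{-(m/\kappa-1)}.$$

*2) Let $\kappa=1$. Then $F\in C^\infty$ satisfies a Kurdyka-Lojasiewicz inequality at every point, and $\|P\|\le C(1+t)^{-1/2}$.*

*When $\kappa=1$, the curve satisfies (2), with $\tau=m-1$ in case 1 and $\tau=1/2$ in case 2.*

**Proof.**

We start from a spiral of the Palis-de Melo type [17]. We then add four variables that restore the gradient inequality, but whose contribution to the gradient averages out along the curve. In case 2 we take $k=3$.

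*Step 1: a homogeneous function.* For $w=(\lambda_1,\lambda_2,y,z)\in\mathbb R^4$ and $v\in\mathbb R$, put $\lambda=(\lambda_1,\lambda_2)$, $R^2=\|w\|^2+v^2$, and

$$Q=z\|\lambda\|^2+z^3+\tfrac12\lambda_1(y^2-v^2)+\lambda_2yv,\qquad W(w,v)=R^{k-3}Q,$$

with $W(0,0)=0$. The function $W$ is positively homogeneous of degree $k$ and smooth away from the origin, so $W\in\mathcal C^k$. It is a polynomial if $k=3$.

Since $|zQ|\le(z^2+\frac12|z|\|\lambda\|)R^2$ and $0\le3-k\le2$, we have, for $R>0$,

$$\partial_zW=R^{k-3}\big(\|\lambda\|^2+3z^2-(3-k)zQR^{-2}\big)\ge R^{k-3}\big(\|\lambda\|^2+z^2-|z|\|\lambda\|\big).$$

This is positive unless $\lambda=0$ and $z=0$. At such points $W=\partial_yW=\partial_zW=\partial_vW=0$, while

$$\nabla_\lambda W=R^{k-3}\big(\tfrac12(y^2-v^2),\ yv\big)\ne0. \tag{23}$$

By homogeneity, $\|\nabla_wW\|\ge cR^{k-1}$ everywhere.

*Step 2: the function $F$.* Let $(\varrho,\phi)$ be the polar coordinates of $x\in\mathbb R^2$, and let $\Omega=\mathbb R^4\times\{\varrho<3/2\}$. For $1<\varrho<3/2$, set

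$$\xi=\frac1{\varrho-1},\qquad\chi=\xi-\sin(\xi-\phi)>1.$$

Define two functions of $\chi$ by

$$f=e^{-\chi},\quad v=f^{m/k}\quad\text{in case 1},\qquad\qquad f=e^{-\chi^5},\quad v=\chi^{8/3}f^{1/2}\quad\text{in case 2}.$$

The derivatives of $\chi$ with respect to $x$ grow at most polynomially in $\xi$. So $f(\chi)$ and $v(\chi)$, extended by $0$ for $\varrho\le1$, are $C^\infty$ functions of $x$. Put

$$F(w,x)=W(w,v(\chi))+f(\chi).$$

This function has the stated regularity, and

$$\|\nabla F\|\ge cR^{k-1},\qquad|F|\le CR^k+f.$$

At every critical point we therefore have $R=0$, hence $f=0$ and $F=0$. The gradient inequality only needs to be checked near such points.

In case 1, we have $f^{1-\theta}=v^{k-1}\le R^{k-1}$ and $k(1-\theta)\ge k-1$. Hence $|F|^{1-\theta}\le C\|\nabla F\|$ locally.

In case 2, take $\Theta_0\in\Im$ equal to $s|\log s|^{16/15}$ for small $s$. Near a critical point, $\Theta_0(2f)\le2\Theta_0(f)=2v^2\le2R^2$ and $\Theta_0(2CR^3)\le R^2$. Hence $\Theta_0(|F|)\le C\|\nabla F\|$ there.

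*Step 3: the curve.* For $A\ge0$, consider the $2\pi$-periodic function

$$V(\psi)=(1+A^2\cos^2\psi)^{(k-3)/2}\big(\tfrac12(A^2\cos^2\psi-1),\ A\cos\psi\big).$$

Its second component has mean zero. The mean of its first component is negative for $A=0$ and tends to $+\infty$ with $A$, because $k>1$. We fix $A$ so that this mean vanishes. Then $V$ has a bounded primitive $\widetilde V$.

Define $D$, $\phi$ and $\psi$ as functions of $t$ by

$$D=|f'(\phi)|,\qquad\phi'=D^\kappa,\quad\phi(0)=3,\qquad\psi'=\frac{\phi'}{v(\phi)},\quad\psi(0)=0.$$

Then $\phi(t)\to\infty$. Let $x(t)$ have polar coordinates $(1+1/\phi,\phi)$. On this spiral, $\chi=\xi=\phi$, $\partial_\xi\chi=0$ and $\partial_\phi\chi=1$. In particular $\|\nabla_x\chi\|\le1$ there. Set

$$u(t)=\big(0,\ 0,\ A\,v(\phi)\cos\psi,\ 0,\ x(t)\big).$$

This curve is bounded, and $\omega[u]=\{0\}\times\{\varrho=1\}$.

We have $D^\kappa\le\|u'\|\le CD^\kappa$. Also $F(u)=f(\phi)$, so $\frac d{dt}F(u)=-D^{1+\kappa}$. Thus (8a) and (8b) hold with $b=1$ and $M=N=0$. By (23),

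$$\nabla F(u)=\big(v^{k-1}V(\psi),\ 0,\ 0,\ f'(\phi)\nabla_x\chi\big).$$

Let the last four components of $P$ be zero, and let the first two be

$$\int_t^\infty v^{k-1}V(\psi)=\int_t^\infty v^kD^{-\kappa}\,\big(\widetilde V(\psi)\big)'.$$

The factor $v^kD^{-\kappa}$ equals $D^{m-\kappa}$ in case 1, where $m>1\ge\kappa$. It equals $\frac15\phi^4e^{-\phi^5/2}$ in case 2. In both cases it decreases to $0$. Integration by parts shows that the improper integral converges and that $\|P\|\le Cv^kD^{-\kappa}$. Moreover $\|\nabla F(u)+P'\|\le D$, which is (8c).

In case 1, $D=(e^{3\kappa}+\kappa t)^{-1/\kappa}$. In case 2, $t\sim e^{\phi^5}/(25\phi^8)$ as $t\to\infty$. This gives the stated bounds on $P$. When $\kappa=1$, we have $D\le\|u'\|\le CD$, and (2) follows by integrating (8c). □

Finally, no weaker bound on the size of $M$ can replace (22), even in the setting of Theorem 1.

**Theorem 10 (Optimality of the decay condition).** *Let $\mu\in C^1(\mathbb R^+)$ be non-increasing, with $\mu(t)\to0$ and $\int_1^\infty\sqrt{\mu(t)/t}\,dt=\infty$. Then there is a continuous vector field $G$ on $\mathbb R^2$, with strict Lyapunov function $F(x)=x_2^2$, such that (1) has a bounded non-convergent solution satisfying (6) with $M\le\mu$.*

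**Proof.**

We construct the solution on $[1,\infty)$. Shifting time back to $0$ preserves the bound $M\le\mu$. Define $y>0$, $M$ and $N$ by

$$y(t)^2=\int_t^\infty\frac{(s-t)^2}{s^3}|\mu'(s)|\,ds,\qquad M(t)=\int_t^\infty y^2,\qquad N=y.$$

Then $y\in C^1$, $y'<0$ and $y\to0$. The Cauchy-Schwarz inequality gives $|y'(t)|^2\le\int_t^\infty s^{-3}|\mu'(s)|\,ds\to0$. Fubini's theorem gives $M\le\mu$.

Put $d_j=\mu(2^j)-\mu(2^{j+1})$. Since $\sqrt{\mu(2^j)}\le\sum_{i\ge j}\sqrt{d_i}$, the hypothesis implies $\sum_j2^{j/2}\sqrt{d_j}=\infty$. Restricting the integral for $y(2^j)^2$ to $[2^{j+1},2^{j+2}]$ gives $y(2^j)^2\ge2^{-j-4}d_{j+1}$. Hence $\int_1^\infty y=\infty$, and the bounded curve

$$u(t)=\Big(\sin\int_1^ty,\ \ y(t)\Big)$$

does not converge. Since $\|u'\|\le y+|y'|$ and $\|\nabla F(u)\|=2y$, it satisfies (6) with $\alpha=1/2$ and $\beta=1$.

Define $G(x)=u'(t)$ when $x_2=y(t)$. Put $G(x)=u'(1)$ when $x_2>y(1)$, and $G(x)=0$ when $x_2\le0$. This field is continuous, and $u$ solves (1). Along any solution, $F$ has a negative derivative while $x_2>0$, and the solution is constant once $x_2\le0$. So $F$ is a strict Lyapunov function. □
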